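# Free Coordinates and Identification from Arbitrary Experiments in Discrete Chain Graphs with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain graphs describe causal systems in which some variables influence each other and settle in an equilibrium. In this paper we determine what an arbitrary collection of experiments reveals about such a system, wherever its hidden variables are located. We assume a known graph, finite state spaces with no bound on the hidden ones, positivity for the observed variables, and experiments that record all observed variables.

We construct coordinates for the family of all interventional distributions. They satisfy no equality constraint, and each experimental arm measures an explicit set of linear forms in them. This gives a complete identifiability criterion for every rational function of interventional probabilities, including contrasts and conditional effects. A quantity that fails the criterion is undetermined almost everywhere. The coordinates also characterize all polynomial equalities between experiments. For causal effects and experiments run at all treatment levels, the criterion becomes graphical and can be tested in polynomial time.

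## 1 Introduction

A basic task of causal inference is to compute the result of an intervention from the distributions that are available. For a directed acyclic graph (DAG) with hidden variables, complete algorithms are known for observational data (Tian and Pearl 2002; Shpitser and Pearl 2006; Huang and Valtorta 2006). They have been extended to collections of experiments (Lee, Correa, and Bareinboim 2019; Kivva et al. 2022) and, in that setting, to conditional effects (Kivva, Etesami, and Kiyavash 2023).

Van der Zander and Liśkiewicz (2016) gave efficient algorithms for covariate adjustment in chain graphs. They read a chain graph as a set of Markov equivalent DAGs, and their method stops when this set is empty, as it is for an undirected four-cycle. However, chain graphs also have a causal meaning of their own, in which an undirected component is a feedback system in equilibrium (Lauritzen and Richardson 2002). This reading is used for contagion in social networks (Ogburn, Shpitser, and Lee 2020), and it is the one we adopt.

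The closest earlier result is due to Sherman and Shpitser (2018). Their algorithm is complete for observational data if the hidden variables are *block-safe*, meaning that none belongs to, or is a parent of, a nontrivial undirected component. Teh, Sadeghi, and Soo (2026) develop graphical representations of confounded equilibrium systems. Bravo-Hermsdorff et al. (2023) combine experiments algebraically in factor graph models.

$$\mathcal G_1:\quad A - B \qquad\qquad\qquad \mathcal G_2:\quad U\to A - B$$

*Figure 1: Two chain graphs. The node $U$ is hidden.*

Figure 1 shows two ways in which chain graphs differ from DAGs. In $\mathcal G_1$, an experiment on $A$ and an experiment on $B$ together determine $P(A,B)$, although both break up the equilibrium. In $\mathcal G_2$ the hidden node has a single child, which would be harmless in a DAG. Yet the two experiments no longer determine $P(A,B)$, and $P(A,B)$ does not determine the effect of $B$ on $A$.

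We describe all interventional distributions at once, by coordinates that can be varied freely on an open set and in which every experiment is a linear measurement. Identification then reduces to the question whether a quantity changes in a direction that was not measured. For the observational distribution of a DAG, such coordinates are given by the nested Markov model (Evans and Richardson 2019; Richardson et al. 2023), and their freedom is a theorem of Evans (2018). Equalities between the interventional distributions of a DAG were studied with computer algebra by Kang and Tian (2007). We are not aware of an earlier description covering all experiments and all rational quantities, even for DAGs.

Sections 2 and 3 contain definitions and background, and Section 4 states the results. Sections 5 to 7 construct the coordinates and prove that they are free. Section 8 derives the identification criteria. Two technical proofs are in the appendix.

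## 2 Definitions

Let $\mathcal G$ be a *chain graph* (CG) on $n$ nodes, that is, a graph with directed and undirected edges and no semi-directed cycle. Its *blocks* are the connected components of its undirected part. We order them so that all arrows point forward.

For a node set $S$, let $Pa(S)$ and $Ne(S)$ be its parents and its undirected neighbors in $\mathcal G$ outside $S$. Let $Pa^*(S)$ be the set of nodes that are parents of every node of $S$. A *clique* is a nonempty set whose nodes are pairwise joined by undirected edges. A path is *possible directed* if each of its edges is undirected or points forward.

The nodes are divided into observed nodes $O$ and hidden nodes $H$. An *atom* is a connected component of the undirected part of $\mathcal G$ restricted to $H$. A *hidden path* is a possible directed path with at least one edge whose inner nodes are all hidden. It is *strict* if it contains an arrow, or equivalently, if it ends in a later block than it starts.

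**Definition 1 (Projection).** *The projection $\hat{\mathcal G}$ has node set $O$ and the edges*

- *$a-v$, if an undirected hidden path joins $a$ and $v$;*
- *$a\to v$, if a strict hidden path leads from $a$ to $v$;*
- *$v\leftrightarrow w$, if some hidden node has strict hidden paths to both $v$ and $w$.*

*A node $v\in O$ is* driven *if some hidden node has a strict hidden path to it. Otherwise it is* plain*. The set of driven nodes is $L$.*

Undirected edges of $\hat{\mathcal G}$ stay within a block, and its directed edges point forward. For $C\subseteq O$, let $\partial C$ be the set of parents and undirected neighbors of $C$ in $\hat{\mathcal G}$ outside $C$.

**Definition 2 (Pieces and Families).** *A* piece *is a set $C\subseteq O$ that is connected by undirected edges of $\hat{\mathcal G}$ and has a nonempty* core *$C^\circ=C\cap L$. A* family *is a set of disjoint pieces with no undirected edge between two of them.*

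Within a family we write $C\to C'$ if $C^\circ\cap\partial C'\ne\emptyset$. In this case $C'$ lies in a later block, so the relation is acyclic. A *sink* is a piece with no outgoing arrow. We write $C\leftrightarrow C'$ if a bidirected edge joins the two pieces. The components of this relation are the *districts* of the family. A family with exactly one district is *connected*. We put $V(F)=\bigcup_{C\in F}(C^\circ\cup\partial C)$.

For $Z\subseteq O$, let $\mathcal C_Z$ be the set of components of the undirected part of $\hat{\mathcal G}-Z$. Those that are pieces form a family $\mathcal P_Z$.

**Definition 3 (Intrinsic Family).** *A family is* reachable *from $F$ if it results from $F$ by zero or more steps, each of which deletes a sink or passes to a district. A connected family that is reachable from $\mathcal P_Z$ is* intrinsic for *$Z$.*

This terminology follows Richardson et al. (2023).

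Each observed node has a fixed state space $\{0,1,\dots,r_v\}$ with $r_v\ge1$. A configuration of $O$ is denoted by $o$, and its restriction to $S$ by $o_S$. The configuration $o^{S\leftarrow k}$ results from replacing $o_S$ by $k$. The symbols $0$ and $1$ also denote constant configurations, and $[\cdot]$ is the indicator of a condition.

## 3 Causal Effects in DAGs and CGs

We use the factorization of Lauritzen and Wermuth (1989) and Frydenberg (1990), with the interventions of Lauritzen and Richardson (2002).

**Definition 4 (Model).** *A* model *of $\mathcal G$ consists of finite state spaces for the hidden nodes and, for each clique $S$, a potential $\phi_S\ge0$ depending on $S\cup Pa^*(S)$. For each block $B$ let $W_B=\prod_{S\subseteq B}\phi_S$. We require that the sum of $W_B$ over the states of $B\cap H$ is positive for all states of $(B\cap O)\cup Pa(B)$.*

Thus hidden variables may be deterministic, while every observed configuration has positive probability.

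An *arm* is a set $Z\subseteq O$ together with a configuration $z$ of $Z$. It produces the distribution

$$P_z(o)=\sum_{h}\ \prod_B\frac{W_B}{\sum_{B\setminus Z}W_B}\qquad(o_Z=z).$$

Here $h$ ranges over the configurations of $H$, and $\sum_{B\setminus Z}$ sums over the states of $B\setminus Z$. The observational distribution is the case $Z=\emptyset$. The *full experiment* on $Z$ consists of all arms on $Z$. For disjoint $X,Y\subseteq O$, the *causal effect* of $X$ on $Y$ is the table of all marginals $P_x(y)$.

**Definition 5 (Identifiability).** *A* causal quantity *is a ratio of two polynomials in the probabilities $P_z(o)$ of arbitrary arms, whose denominator vanishes in no model. It is* identifiable *from a set $\mathcal A$ of arms if it has the same value in any two models that agree on $P_z$ for all $z\in\mathcal A$. A table of quantities is identifiable if all its entries are.*

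Conditional effects, risk differences, odds ratios and spillover contrasts are all causal quantities.

In a DAG, a causal effect is a sum of products of district factors. It is identifiable from full experiments exactly when each factor can be obtained from one of them (Lee, Correa, and Bareinboim 2019; Kivva et al. 2022). Our proofs do not rely on this result.

## 4 Main Results

We first list the interactions that are possible between observed nodes.

**Definition 6 (Terms).** *A* term *$t$ has a* head *$S_t$ and a* scope *$A_t\supseteq S_t$. There is one term for*

1. *each clique $S\subseteq O$ of $\mathcal G$, with head $S$ and scope $S\cup(Pa^*(S)\cap O)$;*
2. *each atom $K$ with $Ne(K)\neq\emptyset$, with head $Ne(K)$ and scope $Ne(K)\cup(Pa(K)\cap O)$;*
3. *each edge $a\to v$ of $\hat{\mathcal G}$, with head $\{v\}$ and scope $\{a,v\}$.*

Every head is a clique of $\hat{\mathcal G}$, and the rest of the scope consists of common parents of the head in $\hat{\mathcal G}$. Every node $v$ has a *singleton term*, given by the clique $\{v\}$. Every undirected edge of $\hat{\mathcal G}$ lies in some head.

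Let $g=(g_t)$ assign to each term a real function of its scope. For plain $v$, define the *logits*

$$\lambda^g_v(o)=\sum_{t:\,v\in S_t}\bigl(g_t(o)-g_t(o^{v\leftarrow0})\bigr).$$

The map $g\mapsto\lambda^g$ is linear. Let $\Lambda$ be its image.

**Definition 7 (Coordinates).** *Let $I$ be the set of pairs $(F,a)$, where $F$ is a connected family and $a$ is a configuration of $V(F)$ with $a_{C^\circ}\neq0$ for every sink $C$ of $F$. The* coordinate space *is $\Xi=\Lambda\times\mathbb R^I$, with points $\xi=(\lambda,q)$. An arm $z$ on $Z$* reveals *the following linear forms on $\Xi$:*

- *$\lambda_v(o)$, for plain $v\notin Z$ and $o_Z=z$;*
- *$q_{F,a}$, for $F$ intrinsic for $Z$ and $a$ agreeing with $z$ on $Z\cap V(F)$.*

**Theorem 8.** *For every CG $\mathcal G$, one can assign to each model a point $\xi\in\Xi$, and to each arm $z$ a real-analytic map $\Phi_z$ on $\Xi$, such that:*

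*(a) In every model $P_z=\Phi_z(\xi)$, and $\Phi_z$ depends only on the forms revealed by $z$.*

*(b) $P_z$ determines the values of all forms revealed by $z$.*

*(c) The set $\Xi_{\mathcal G}$ of points attained by models has nonempty interior in $\Xi$, and Lebesgue-almost all of its points are interior.*

For binary variables, the graph $\mathcal G_2$ of Figure 1 has five coordinates: two logits of $B$, the probability $P(A=1)$, and the two probabilities $P_b(A=1)$. Observation reveals the first three. The experiment on $A$ reveals the first two, and the experiment on $B$ reveals the last two.

An analytic function on $\Xi$ that vanishes on an open set is zero. Hence we get:

**Corollary 9.** *A polynomial equation between interventional probabilities holds in all models of $\mathcal G$ if and only if substituting $\Phi_z$ for each $P_z$ turns it into an identity on $\Xi$.*

The same substitution turns a causal quantity into a quotient $f$ of analytic functions on $\Xi$. Let $\mathcal N(\mathcal A)\subseteq\Xi$ be the common kernel of the forms revealed by the arms in $\mathcal A$.

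**Theorem 10.** *Let $f$ be a causal quantity and $\mathcal A$ any set of arms.*

*(a) If the derivative of $f$ in every direction of $\mathcal N(\mathcal A)$ vanishes identically, then $f$ is identifiable from $\mathcal A$. It can be evaluated at any point of $\Xi$ that has the revealed values and a nonzero denominator.*

*(b) Otherwise $f$ is not identifiable. Moreover, for almost every $\xi\in\Xi_{\mathcal G}$, the values of $f$ in the models with the same data as $\xi$ include an interval of positive length.*

For causal effects and full experiments this condition can be read from the graph. Let $D$ be the set of nodes with a possible directed path to $Y$ in $\hat{\mathcal G}-X$, including $Y$ itself. It is a union of members of $\mathcal C_X$. Let $\mathcal D$ be the family of those pieces of $\mathcal P_X$ that lie in $D$.

**Definition 11 (Identification Criterion for CGs).** *A nonempty collection $\mathcal Z$ of subsets of $O$ satisfies the* identification criterion *relative to $(X,Y)$ if*

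*(a) every plain node of $D$ lies outside some $Z\in\mathcal Z$, and*

*(b) every district of $\mathcal D$ is intrinsic for some $Z\in\mathcal Z$.*

**Function** IDENTIFY$(\mathcal G,X,Y,\mathcal Z)$

1. Construct $\hat{\mathcal G}$, $D$ and $\mathcal D$.
2. If a plain node of $D$ lies in every $Z\in\mathcal Z$, return $\perp$.
3. For each district $T$ of $\mathcal D$ and each $Z\in\mathcal Z$ with $T\subseteq\mathcal P_Z$, start with $F=\mathcal P_Z$. Alternately restrict $F$ to $T$ and its ancestors in $F$, and to the district containing $T$, until nothing changes. Call $Z$ *good* for $T$ if the result is $T$.
4. If some $T$ has no good $Z$, return $\perp$. Otherwise return a good $Z$ for each $T$, and a $Z$ omitting $v$ for each plain $v\in D$.

**Theorem 12.** *The causal effect of $X$ on $Y$ is identifiable from the full experiments on the sets in $\mathcal Z$ if and only if the identification criterion holds. IDENTIFY decides this in time $\mathcal O(|\mathcal Z|\,n^4)$. If it succeeds, the effect is given by formula (8) below.*

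We prove Theorem 8(a,b) in Sections 5 and 6, and Theorem 8(c) in Section 7. Theorems 10 and 12 follow in Section 8.

## 5 Reducing a CG to Its Projection

Suppose that each term has a positive factor $\psi_t(o,u)$, where $u$ is random. For a set $N$ of observed nodes within one block, put

$$\kappa_N=\frac{\prod_{t:\,S_t\cap N\ne\emptyset}\psi_t}{\sum_{o_N}\prod_{t:\,S_t\cap N\ne\emptyset}\psi_t},\qquad \kappa_\emptyset=1.$$

**Lemma 13.** *For every model there are independent variables $u_K$, one for each atom, and positive factors $\psi_t$ such that for all arms*

$$P_z(o)=\mathbb E_u\prod_{C\in\mathcal C_Z}\kappa_C(o,u).\tag{1}$$

*The factor $\psi_t$ depends only on $S_t$, on common parents of $S_t$ in $\hat{\mathcal G}$, and on those $u_K$ for which $K$ has strict hidden paths to all nodes of $S_t$. If $S_t$ contains a plain node, then $\psi_t$ is a function of $o_{A_t}$ alone.*

*Proof.* The hidden nodes of a clique lie in a single atom. For an atom $K$, let $w_K$ be the product of the potentials of the cliques meeting $K$, and let $\Psi_K=\sum_Kw_K$. The latter depends on $Ne(K)\cup Pa(K)$, and

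$$\sum_{B\cap H}W_B=\prod_{S\subseteq B\cap O}\phi_S\ \prod_{K\subseteq B}\Psi_K.$$

By Definition 4, every factor on the right is positive. We take $\phi_S$, $\Psi_K$ and $1$ as the factors of the three kinds of terms.

Under an arm, the contribution of $B$ is the law of $(B\cap O)\setminus Z$ given $Pa(B)$ and $B\cap Z$, multiplied by the kernels $w_K/\Psi_K$ of the atoms in $B$. Since heads are cliques of $\hat{\mathcal G}$, this law is the product of the $\kappa_C$ with $C\in\mathcal C_Z$ and $C\subseteq B$.

The kernels $w_K/\Psi_K$ do not depend on the arm. Represent each by writing the state of $K$ as a function of $Ne(K)\cup Pa(K)$ and an independent variable $u_K$. For fixed $o$, these equations determine all hidden states in block order. Substituting them gives (1).

The substitution affects a term only through the hidden nodes in $Pa^*(S)$ or $Pa(K)$. Every observed node or atom that it introduces has strict hidden paths to all nodes of the head. If the head contains a plain node, there is no such hidden parent. □

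## 6 Properties of the Factors

Fix a model and a representation (1). Let $\lambda=\lambda^g$, where $g_t=\log\psi_t$ for the terms whose head contains a plain node. No other term enters the logits.

Let $N=\{v_1,\dots,v_k\}$ be a set of plain nodes in one block. Changing its values one at a time, as in Brook (1964), gives

$$\kappa_N(o)\ \propto\ \exp\sum_{i=1}^k\lambda_{v_i}\bigl(o^{\{v_{i+1},\dots,v_k\}\leftarrow0}\bigr),\tag{2}$$

normalized over $o_N$.

For a piece $C$, let $\kappa_C^\circ$ be the marginal of $\kappa_C$ on the core, so that $\kappa_C=\kappa_C^\circ\,\kappa_{C\setminus L}$. For a family $F$, define

$$Q[F]=\mathbb E_u\prod_{C\in F}\kappa^\circ_C,\qquad Q[\emptyset]=1.$$

This is a positive function of $o_{V(F)}$, analogous to the factors of Tian and Pearl (2002). Equation (1) becomes

$$P_z=Q[\mathcal P_Z]\prod_{C\in\mathcal C_Z}\kappa_{C\setminus L}.\tag{3}$$

The coordinates of the model are $\lambda$ and $q_{F,a}=Q[F](a)$.

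By Lemma 13, pieces in different districts depend on disjoint sets of variables $u_K$. Also, the core of a sink is not an argument of the kernel of any other piece in the family. Therefore

$$Q[F]=\prod_{T\text{ district of }F}Q[T],\tag{4}$$

$$\sum_{o_{C^\circ}}Q[F]=Q[F\setminus\{C\}]\quad\text{if $C$ is a sink of $F$}.\tag{5}$$

**Lemma 14.** *$Q[F](o)$ is a polynomial, independent of the model, in those $q_{F',a}$ for which $F'$ is reachable from $F$ and $a$ agrees with $o$ outside the cores of $F$.*

*Proof.* We use induction on $|F|$, and then on the number of sinks with $o_{C^\circ}=0$. If $F$ is not connected, apply (4). If $F$ is connected and has no such sink, then $Q[F](o)$ is a coordinate. Otherwise choose such a sink $C$. By (5),

$$Q[F](o)=Q[F\setminus\{C\}](o)-\sum_{k\ne0}Q[F](o^{C^\circ\leftarrow k}).\tag{6}$$

The induction hypothesis applies to each value on the right. □

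*Proof of Theorem 8(a).* Define $\Phi_z$ by inserting (2) and Lemma 14 into (3). It is analytic on all of $\Xi$ and uses only revealed forms. □

*Proof of Theorem 8(b).* Let $v\notin Z$ be plain. In (1), sum out all blocks after that of $v$ in reverse order, and call the resulting marginal $P'$. The only remaining factors that depend on $o_v$ are the $\psi_t$ with $v\in S_t$, and these do not depend on $u$. So

$$\lambda_v(o)=\log\frac{P'(o)}{P'(o^{v\leftarrow0})}.$$

Now (2) and (3) give $Q[\mathcal P_Z]$ at all configurations with $o_Z=z$.

It remains to follow the steps of Definition 3. Deleting a sink is equation (5). To pass from $F$ to a district $T$, list the pieces of $F$ in block order, and let $F_i$ consist of the first $i$ pieces $C_1,\dots,C_i$. Each $Q[F_i]$ is obtained from $Q[F]$ by (5). If $C_i\in T$, then (4) gives

$$\frac{Q[F_i]}{Q[F_{i-1}]}=\frac{Q[F_i\cap T]}{Q[F_{i-1}\cap T]}.$$

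The product of these ratios is $Q[T]$. None of these operations changes $o_Z$. □

Every family $F$ equals $\mathcal P_Z$ for $Z=O\setminus\bigcup F$. So the formula for $\lambda_v$, together with (2) and (3), also shows that the coordinates do not depend on the chosen representation (1).

## 7 Freedom of the Coordinates

We now construct models in which the coordinates can be moved independently. As in the parity models of Shpitser and Pearl (2006) and the perturbations of Evans (2018), we pass signals along trees of hidden variables. Two difficulties are specific to CGs. A hidden variable may act on only one node of a piece, and the same potentials are shared by all pieces containing that node. Lemma 16 overcomes both.

A *source* is a finite random variable attached to one driven node, or to both ends of an edge $v\leftrightarrow w$. At each node $v$ to which it is attached, it has a *field*, which is a real function of its value and of $o_v$.

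**Lemma 15.** *For every $g$ and every finite list of independent sources with fields, there is a model that satisfies (1) with $\psi_t=\exp g_t$, except that the fields at $v$ are added to the exponent of the singleton term of $v$. The expectation is over the sources, and the logits are $\lambda^g$.*

The proof is in Appendix A.1.

**Ports.** A *port* $p$ is located at a driven node $w_p$. It has a finite index set $J_p$ and real *levels* $\theta_{p,j}$ for $j\in J_p$. When its index is $j$, it contributes the field $\theta_{p,j}[o_{w_p}\ne0]$.

Consider any finite ordered list of ports. It starts with *reading ports*, for which $J_p=\{-1,1\}$, and continues with *steering ports*. In addition, each driven node $v$ has a *private index* $n_v$. It is uniform on $\{1,\dots,m\}$, where $m$ is the number of configurations of $O$, and contributes a field $\tau_{v,n_v}(o_v)$. We write $\pi=(g,\theta,\tau)$ for all these parameters.

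A *context* $c$ of a steering port $p$ consists of

- a piece $C$ containing $w_p$,
- a configuration of $\partial C$, and
- an index for each earlier port located in $C$.

Let $\bar\kappa_c(j)$ be $\kappa_C^\circ$ in this context, with index $j$ at $p$, averaged uniformly over the private indices and the indices of all later ports.

Let $\mathcal W_p$ be the vector space of arrays that assign to each context a function of $o_{C^\circ}$ with sum zero. Its dimension does not depend on $J_p$ or on later index sets. So we can successively set $|J_p|=1+\dim\mathcal W_p$. Define

$$M_p:\Bigl\{\delta\in\mathbb R^{J_p}:\sum_j\delta(j)=0\Bigr\}\to\mathcal W_p,\qquad (M_p\delta)_c=\sum_j\delta(j)\,\bar\kappa_c(j).$$

**Lemma 16 (Steering).** *There is a choice of $\pi$ for which every $M_p$ is bijective.*

The proof is in Appendix A.2. Thus, by changing the distribution of a field at one node, we can move the law of an entire core in any direction, separately for every piece and every context.

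*Proof of Theorem 8(c).* We build one tree of sources for each coordinate in $I$ and show that the resulting Jacobian is triangular.

**Step 1: Perturbations.** Let $i=(F,a)\in I$. For each $C\in F$, choose a configuration $k_C\ne a_{C^\circ}$ of the core as follows. If $C$ is a sink, let $k_C=0$. Otherwise change $a_{C^\circ}$ at one node that lies in $\partial C'$ for some other $C'\in F$. Put

$$\Delta_{i,C}(o)=\bigl([o_{C^\circ}=a_{C^\circ}]-[o_{C^\circ}=k_C]\bigr)\,[o_{\partial C}=a_{\partial C}].$$

This function sums to zero over $o_{C^\circ}$. For every $(F,a')\in I$ we have

$$\prod_{C\in F}\Delta_{i,C}(a')=[a'=a].$$

Indeed, a nonzero product forces $a'$ to agree with $a$ on all boundaries, which excludes $a'_{C^\circ}=k_C$ for the non-sinks. For the sinks this value is excluded by the definition of $I$.

**Step 2: Sources.** For each $i=(F,a)$, choose a rooted spanning tree of $F$ made of bidirected edges. Different trees receive separate ports and sources.

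For a tree edge $e=v\leftrightarrow w$, with $v$ in the parent piece and $w$ in the child piece $C$, put a reading port at $v$ and a steering port $(i,C)$ at $w$. For the root $C$, put a steering port $(i,C)$ at any node of $C^\circ$. Denote the index of the reading port of $e$ by $\sigma_e$. Let $\sigma_{i,C}$ be the product of the $\sigma_e$ over the edges from $C$ to its children in tree $i$.

Order the ports with the reading ports first, and fix $\pi$ by Lemma 16. For $p=(i,C)$, choose $\delta_p$ such that $M_p\delta_p$ equals $\sigma_{i,C}\Delta_{i,C}$ in all contexts with piece $C$, and zero in all other contexts.

Let the signs $\sigma_e$ be independent and uniform. Given the signs, let the steering indices be independent, with laws $1/|J_p|+\alpha_p\delta_p$. Here $\alpha_p=\varepsilon\sigma_e$ if $p$ belongs to the tree edge $e$, and $\alpha_p=s_i$ if $p$ is the root port of tree $i$. These are probability distributions for a fixed small $\varepsilon>0$ and all $s=(s_i)$ near zero.

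The two indices of a tree edge form one source. Each root index and each private index forms another. These sources are independent, so Lemma 15 provides a model.

**Step 3: Kernels.** We claim that for every piece $C$,

$$\mathbb E[\kappa_C^\circ\mid\sigma]=\beta_C+\sum_{i=(F,a):\ C\in F}\alpha_{(i,C)}\,\sigma_{i,C}\,\Delta_{i,C},\tag{7}$$

where $\beta_C$ does not depend on $s$ and involves only signs whose reading ports lie in $C$.

To see this, expand the product of the laws $1/|J_p|+\alpha_p\delta_p$ over the steering ports located in $C$. The summand in which all factors are uniform gives $\beta_C$. In any other summand, let $p$ be the last port that contributes its $\delta_p$. Summing over the index of $p$, the later indices and the private indices produces $\alpha_pM_p\delta_p$.

By construction, this does not depend on the earlier steering indices. Any further factor $\delta_{p'}$ therefore sums to zero. Only the summands with a single $\delta_p$ remain, and they give (7).

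**Step 4: The Jacobian.** The pieces of a family $F'$ are disjoint, so their fields are independent given $\sigma$. Hence $Q[F']$ is the expectation over $\sigma$ of the product of the expressions (7) for $C\in F'$.

Expand this product, so that each piece selects one summand of (7). Consider a resulting product that contains $s_i$, where $i=(F,a)$, and has nonzero expectation. The root of tree $i$ must belong to $F'$ and select its summand $i$.

Suppose that a piece $C$ of the tree belongs to $F'$ and selects its summand $i$. Let $e$ lead from $C$ to a child $C'$. The selected summand contains the factor $\sigma_e$. This sign can occur elsewhere only in $\beta_C$, which was not selected, and in the summand $i$ of $C'$. Since $\mathbb E\sigma_e=0$, the piece $C'$ must also belong to $F'$ and select its summand $i$.

By induction along the tree, $\partial Q[F']/\partial s_i=0$ unless $F\subseteq F'$, and

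$$\frac{\partial Q[F]}{\partial s_i}=\varepsilon^{|F|-1}\prod_{C\in F}\Delta_{i,C}.$$

Order $I$ by the size of the family. By Step 1, the matrix $\partial q/\partial s$ is triangular with nonzero diagonal.

Now let $g$ vary as well, keeping $\theta$, $\tau$, $\varepsilon$ and all $\delta_p$ fixed. The logits do not depend on $s$, and $g\mapsto\lambda^g$ is linear and onto $\Lambda$. So the smooth map $(g,s)\mapsto(\lambda,q)$ has a surjective derivative at the chosen $g$ and $s=0$. Its image contains an open subset of $\Xi$.

**Step 5: Almost all points.** Choose forms $\lambda_v(o)$ that make up a basis of the dual of $\Lambda$. For fixed hidden state spaces, their exponentials and the $q_{F,a}$ are rational functions of the potentials. By the Tarski–Seidenberg theorem, the attained values form a semialgebraic set. The non-interior points of such a set have measure zero, and taking logarithms preserves this. Finally, $\Xi_{\mathcal G}$ is the union over countably many choices of hidden state spaces. □

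## 8 Algorithms for Identification

**Arbitrary quantities.** By Theorem 8(a,b), two models agree on the arms in $\mathcal A$ if and only if their coordinates differ by an element of $\mathcal N(\mathcal A)$.

*Proof of Theorem 10.* Write $f=f_1/f_2$ with $f_1,f_2$ analytic on $\Xi$.

In case (a), let $\xi\in\Xi_{\mathcal G}$ and $\eta\in\mathcal N(\mathcal A)$. On the line through $\xi$ in direction $\eta$, the analytic function $f_1-f(\xi)f_2$ vanishes near $\xi$, and hence on the whole line. So $f(\xi+\eta)=f(\xi)$ whenever $f_2(\xi+\eta)\ne0$. This includes all points attained by models.

In case (b), there is an $\eta\in\mathcal N(\mathcal A)$ such that $f_2\,\partial_\eta f_1-f_1\,\partial_\eta f_2$ is a nonzero analytic function. Its zero set has measure zero. By Theorem 8(c), almost every $\xi\in\Xi_{\mathcal G}$ is an interior point outside this zero set, and such points exist. A short segment through $\xi$ in direction $\eta$ is then attained by models with identical data, and $f$ is strictly monotone on it. □

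Both $f$ and its directional derivatives are rational functions of $q$ and of the values of $\exp g_t$. For a quantity with rational coefficients, the condition of Theorem 10 is therefore decided by finitely many polynomial identity tests. Their size may be exponential in $n$ or larger.

**Causal effects.** Every $C\in\mathcal C_X$ with $C\subseteq D$ satisfies $\partial C\subseteq D\cup X$. Summing the other components out of (1) in reverse block order gives

$$P_x(y)=\sum_{o_{D\setminus Y}}\ \prod_{C\in\mathcal C_X,\ C\subseteq D}\kappa_{C\setminus L}\ \prod_{T\text{ district of }\mathcal D}Q[T],\tag{8}$$

where $o_X=x$ and $o_Y=y$.

*Proof of Theorem 12.* If the criterion holds, the experiments reveal all logits of the plain nodes in $D$. By the proof of Theorem 8(b), they also determine every $Q[T]$ in (8). So (2) and (8) identify the effect.

For the converse, we use Lemma 15 without sources to define models $\mathcal M_r$. The functions $g_t$ are made up of the following contributions:

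- $\sqrt r\,[o_v=1]-r^2[o_v\notin\{0,1\}]$ for each $v\in D$;
- $-r^2[o_v\ne o_w]$ for each edge $v-w$ of $\hat{\mathcal G}$ inside $D$;
- $-r\,[o_v=1,\ o_a\ne1]$ for each edge $a\to v$ of $\hat{\mathcal G}$ with $v\in D$.

Let $C\in\mathcal C_X$ lie in $D$, and let $r\to\infty$. Then $\kappa_C$ concentrates on $o_C=1$ if all parents of $C$ equal $1$, and on $o_C=0$ otherwise. If $C$ is a piece whose core is constant $0$ or constant $1$, then $\kappa_{C\setminus L}$ concentrates on the same constant.

Take $x=1$ and $y=1$. Every node of $D$ has a possible directed path to $Y$ inside $D$. Therefore, if $o_Y=1$ but $o_D\ne1$, some edge in $D$ leads from a value other than $1$ to a value $1$. The component $C$ containing its end is *defective*: either $o_C$ is not constant, or $o_C=1$ and some parent of $C$ differs from $1$. For a defective component, $\kappa_C(o)\to0$. Only the summand $o_D=1$ of (8) survives, and $P_x(y)\to1$.

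*Suppose that condition (a) fails at $v$.* Add $-r^3[o_v\ne0]$ to the singleton term of $v$. This changes none of the experiments, since they all fix $v$. But the component of $v$ in $\mathcal C_X$ now concentrates on $0$, so $P_x(y)\to0$. For large $r$ we obtain two models with equal data and different effects.

*Suppose that condition (b) fails at $T$.* Put

$$\Delta=\prod_{C\in T}\bigl([o_{C^\circ}=1]-[o_{C^\circ}=0]\bigr)\,[o_{\partial C}=1].$$

Let $\eta$ be the direction that changes each $q_{T,a}$ by $\Delta(a)$ and fixes all other coordinates. No experiment reveals any $q_{T,a}$, so $\eta$ lies in the common kernel.

By (2) and Lemma 14, the right side of (8) is an analytic function on $\Xi$. By Theorem 8(c), it is the function $f$ associated with $P_x(y)$. Since $\Delta$ sums to zero over the core of each sink, induction on (6) gives $\partial_\eta Q[T]=\Delta$ at all configurations. The other factors of (8) do not involve any $q_{T,a}$.

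At the coordinates of $\mathcal M_r$ we therefore have

$$\partial_\eta f=\sum_{o_{D\setminus Y}}\Delta\ \prod_{C\in T}\kappa_{C\setminus L}\prod_{C\in\mathcal C_X\setminus T,\ C\subseteq D}\kappa_C.$$

The summand $o_D=1$ tends to $1$. Every other summand has a defective component $C$. If $C\notin T$, then $\kappa_C\to0$. If $C\in T$, then $\Delta=0$ or $\kappa_{C\setminus L}\to0$. So $\partial_\eta f\to1$, and Theorem 10(b) shows that the effect is not identifiable.

*Correctness of IDENTIFY.* Step 3 uses only the operations of Definition 3, because non-ancestors of $T$ can be deleted as sinks in reverse block order. So $T$ is intrinsic for every good $Z$.

Conversely, suppose that Step 3 stops at $F\supsetneq T$. Then $F$ is connected, and every piece of $F\setminus T$ has a child in $F$. Any operation of Definition 3 that is applied to a family containing $F$, and that retains $T$, must therefore retain $F$. So $T$ is not reachable from $\mathcal P_Z$.

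*Running time.* The projection is computed by graph searches in time $\mathcal O(n^3)$. There are at most $n|\mathcal Z|$ pairs $(T,Z)$. Each needs at most $n$ rounds of cost $\mathcal O(n^2)$. □

**The number of experiments.** The criterion shows how expensive a single hidden variable can be.

**Corollary 17.** *Let $\mathcal G$ consist of a connected undirected graph on $O$ and one hidden node whose only edge points into $w\in O$. The least number of full experiments that identify all causal effects, including those with $X=\emptyset$, equals the number of connected subsets of $O$ containing $w$.*

*Proof.* The pieces are exactly these subsets, and each $\mathcal P_Z$ contains at most one of them. The effect of $O\setminus C$ on a piece $C$ requires an experiment with $\mathcal P_Z=\{C\}$. Conversely, the experiments on the sets $O\setminus C$ satisfy condition (b) for every effect. They include $Z=\emptyset$, which gives condition (a). □

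For a star with center $w$, this number is $2^{|O|-1}$. Without the hidden node, observation alone suffices.

## 9 Discussion

We have given free coordinates for the interventional distributions of a discrete chain graph with hidden variables, in which each experimental arm is a linear measurement. They settle the identifiability of every rational causal quantity from any set of arms, and they characterize all polynomial equalities between experiments. They also show that excluding a null set of coordinates never makes a further quantity identifiable.

The proofs use hidden state spaces of unbounded size, so a known bound on these spaces may allow more to be identified. We have not described the inequality constraints of the model, or treated experiments that record only some of the observed variables. It also remains to find a polynomial-time graphical form of Theorem 10 for conditional effects.

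## A Appendix

### A.1 Proof of Lemma 15

The state of each hidden node will be a tuple of registers. Each construction below uses its own registers, and potentials placed on the same clique are multiplied.

A *wire* along a hidden path gives each inner node a register. An indicator potential on the preceding edge forces this register to equal the value carried by the preceding node. Such a potential is allowed on both directed and undirected edges. The last edge of the path can then carry any positive function of the transmitted value and of the end node.

- For a term of the first kind, $\exp g_t$ is already an allowed potential.
- For the term of an atom $K$, give each node of $K$ a register ranging over the configurations of $A_t$, and force these registers to agree along the edges of $K$. For each $a\in A_t$, use one edge between $a$ and $K$ to force the $a$-entry to equal $o_a$. One node of $K$ carries $\exp g_t$ as a function of its register.
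- For the term of an edge $a\to v$, send $o_a$ along a strict hidden path to $v$, and put $\exp g_t$ on the last edge.
- For a source, choose a hidden node with strict hidden paths to the nodes to which the source is attached. Give it a register whose potential is the law of the source. Send this value along the paths, and put the exponentials of the fields on the last edges.

Fix a block, the states of its parents and observed nodes, and the values of the sources located in it. Exactly one assignment of its other registers satisfies all indicators. So the positivity requirement of Definition 4 holds.

A source acts only on later blocks, because its paths are strict. Hence, under every arm, the sources located in a block have their prescribed product law, independently of the earlier blocks and of the observed part of the block. All copies are exact with probability one. The weight of the observed part of a block is therefore the product of the factors $\exp g_t$ of its terms and the exponentials of its fields. This gives (1) in the stated form. The fields act only on driven nodes, so the logits are $\lambda^g$. □

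### A.2 Proof of Lemma 16

We repeatedly use that finitely many real-analytic functions on a Euclidean space, none of them identically zero, are simultaneously nonzero at some point. Each $\det M_p$ is analytic in $\pi$. So it suffices to fix one steering port $p$ and find parameters for which $M_p$ is onto. Put $w=w_p$, and set all levels of later ports to zero.

An *extended context* $\hat c=(c,\mathbf n)$ is a context $c$ with piece $C$, together with private indices $\mathbf n$ for the nodes of $C^\circ$. Consider the distribution $\kappa_C$ in $\hat c$, with the field of $p$ omitted. Define

- $\ell(\hat c)$ as the log-odds of the event $o_w\ne0$;
- $\rho_0(\hat c)$ and $\rho_1(\hat c)$ as the laws of $o_{C^\circ}$ given $o_w=0$ and given $o_w\neq0$;
- $d(\hat c)=\rho_1(\hat c)-\rho_0(\hat c)$.

Let $\operatorname{expit}(x)=e^x/(1+e^x)$. If $p$ has level $\vartheta$, the law of the core is

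$$\rho_0(\hat c)+\operatorname{expit}\bigl(\vartheta+\ell(\hat c)\bigr)\,d(\hat c).\tag{9}$$

**Claim 1.** *For each $\hat c$ and each $v\in C$, the analytic function*

$$\Gamma_v=\Pr(o_v\ne0\mid o_w\ne0)-\Pr(o_v\ne0\mid o_w=0)$$

*of the parameters is not identically zero, even when $\tau=0$.*

Put $r[o_a=o_b]$ on each edge $a-b$ of a path from $w$ to $v$ inside $C$, and set all other parameters to zero. Then $\Gamma_v\to1$ as $r\to\infty$.

**Claim 2.** *If $\hat c\ne\hat c'$, then $\ell(\hat c)-\ell(\hat c')$ is not identically zero.*

Adding $x[o_v\ne0]$ to the exponent, for $v\in C$, changes $\ell(\hat c)$ at rate $\Gamma_v$. By Claim 1, it suffices to find a change of parameters that does this in $\hat c$ and has no effect in $\hat c'$. Let $C'$ be the piece of $\hat c'$.

- If $C\ne C'$, we may assume that there is a $v\in C\setminus C'$. Add $x[o_v\ne0]$ to the singleton term of $v$.
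- If $C=C'$ and the boundary configurations differ at $a$, let $b$ be the value of $a$ in $\hat c$. Choose $v\in C$ with $a\to v$ or $a-v$. Add $x[o_a=b][o_v\ne0]$ to a term with $v$ in its head and $a$ in its scope.
- Otherwise the two differ in the index of an earlier port, or in a private index, at some $v\in C$. Add $x[o_v\ne0]$ to the field selected by that index in $\hat c$.

**Claim 3.** *For each context $c$, there are parameters for which the vectors $d(c,\mathbf n)$ span all functions of $o_{C^\circ}$ with sum zero.*

By Claim 1, choose the parameters with $\tau=0$ so that $\Gamma_v\ne0$ for all $v\in C^\circ$. Let $\rho$ be the resulting law of the core, which is strictly positive.

Now apply arbitrary private fields $\log x_{v,b}$ to the states $b\ne0$ of the nodes $v\in C^\circ$, and put $x_{v,0}=1$. Write $x^k=\prod_vx_{v,k_v}$, and let $d(x)$ be the resulting difference of conditional laws. Suppose that a function $\varphi$ on the core configurations is orthogonal to $d(x)$ for all positive $x$. Define the polynomials

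$$R_0=\sum_{k:\,k_w=0}\rho(k)x^k,\qquad R_1=\sum_{k:\,k_w\ne0}\rho(k)x^k.$$

Define $U_0$ and $U_1$ in the same way, with $\varphi(k)\rho(k)$ in place of $\rho(k)$. Orthogonality says that

$$U_1R_0=U_0R_1.$$

Each of the four polynomials has total degree at most one in the variables of any single node.

The polynomials $R_0$ and $R_1$ are coprime. Suppose that they have a nonconstant common factor $E$. Like $R_0$, it is free of the variables of $w$, so it involves the variables of some $v\ne w$. Write $R_0+R_1=EE'$. By the degree bound, $E'$ is free of the variables of $v$. Set the variables of all other nodes to $1$. The generating function of $(o_v,o_w)$ under $\rho$ then factorizes. So $o_v$ and $o_w$ are independent, contrary to $\Gamma_v\ne0$.

It follows that $R_0$ divides $U_0$. Both are free of the variables of $w$, and $R_0$ has degree exactly one in the variables of every other node of the core. Thus $U_0=\gamma R_0$ for a constant $\gamma$, and then $U_1=\gamma R_1$. Comparing coefficients gives $\varphi\equiv\gamma$.

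So the vectors $d(x)$ span the functions with sum zero. This space has dimension less than $m$, and we can choose $x^{(1)},\dots,x^{(m)}$ whose vectors span it. Set $\tau_{v,j}(b)=\log x^{(j)}_{v,b}$. The constant index vectors $\mathbf n=(j,\dots,j)$ then prove Claim 3.

**Conclusion.** The spanning property in Claim 3 is witnessed by a minor, which is analytic in the parameters. We can therefore choose $g$, $\tau$ and the earlier levels so that it holds for all contexts, and so that all numbers $\ell(\hat c)$ are distinct.

The constant $1$ and the functions $\vartheta\mapsto\operatorname{expit}(\vartheta+\ell(\hat c))$ are then linearly independent. Indeed, as rational functions of $e^\vartheta$, the latter have distinct poles.

Let $\mu(\vartheta)$ be the array whose entry at $c$ is the average of (9) over $\mathbf n$. Suppose that a linear functional $(\omega_c)_c$ on $\mathcal W_p$ annihilates all differences $\mu(\vartheta)-\mu(0)$. Then

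$$\sum_{(c,\mathbf n)}m^{-|C^\circ|}\ \omega_c\bigl(d(c,\mathbf n)\bigr)\ \operatorname{expit}\bigl(\vartheta+\ell(c,\mathbf n)\bigr)$$

is constant in $\vartheta$. By linear independence, all numbers $\omega_c(d(c,\mathbf n))$ vanish. By the spanning property, every $\omega_c$ is zero.

Hence the differences $\mu(\vartheta)-\mu(0)$ span $\mathcal W_p$. Choose one level of $p$ equal to $0$, and choose the other $\dim\mathcal W_p$ levels so that their differences form a basis. Then $M_p$ is onto. □
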